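\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Exact Criteria for Qualitative Robustness\\ in Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computed posterior comes from a prior and from data that both carry errors. Which posteriors can these errors produce when the sample is large? For which priors do small errors have small effects? Owhadi and Scovel showed that qualitative robustness fails over the class of all priors with Kullback-Leibler support at the true parameter. We sharpen this to necessary and sufficient conditions. When the prior is perturbed in total variation or weakly, and the data generating distribution weakly, we determine the asymptotic range of the posterior and the exact modulus of robustness in every dominated identifiable model, well specified or not. When only the prior is perturbed, in total variation, robustness at a non-isolated parameter is equivalent to uniform Kullback-Leibler support. When both are perturbed in total variation, we characterize the robust priors of a convex model, and show that if the model has no integrable envelope then every prior is brittle at every parameter.
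\end{abstract}

\section{Introduction and motivations}

Bayes' rule is seldom applied to exact inputs. The prior is discretized, or is the output of an earlier simulation, and the observations are rounded and occasionally wrong. Does a large sample wash out these errors or amplify them? Can this be decided for the particular prior in use? If the errors are amplified, where exactly can the posterior go?

Earlier work gives partial answers of three kinds. (a) For a fixed sample, Basu et al.~\cite{Basu} and Sprungk \cite{Sprungk} prove that the posterior is a continuous or locally Lipschitz function of the prior. The constants deteriorate as the posterior concentrates; see also the lower bounds of Cvetkovi\'c and Lie \cite{CL}. (b) For a fixed prior and data generating distribution, Schwartz \cite{Schwartz} and Berk \cite{Berk} prove concentration near minimizers of the Kullback-Leibler divergence. These results, and their extensions by Kleijn and van der Vaart \cite{KV}, Ramamoorthi et al.~\cite{RSM} and Mildner \cite{Mildner}, require tests, convexity, entropy bounds or uniform control of the likelihood. An example of Barron, Schervish and Wasserman \cite{BSW} shows that some such assumption is needed. (c) On the negative side, Freedman \cite{Freedman} shows that inconsistency is generic, in the weak topology, on a countable sample space, and Owhadi, Scovel and Sullivan \cite{OSS} show that posterior values are brittle under finite information. Cuevas \cite{Cuevas} brings Hampel's \cite{Hampel} qualitative robustness to posteriors and shows that it can fail when the data generating distribution is perturbed. For recent work on the breakdown of location posteriors see Marusic et al.~\cite{Marusic}.

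The closest work is that of Owhadi and Scovel \cite{OS}, who define qualitative robustness under perturbations of both inputs. Their main theorem \cite[Thm.~4.1]{OS} says that it fails, in total variation, over the class of all priors with Kullback-Leibler support at the true parameter. In the proof the prior changes with the size of the perturbation, and in their result for a fixed prior \cite[Thm.~4.3]{OS} the true parameter does. These theorems therefore do not decide robustness at a given prior and a given data generating distribution, nor over other classes. An analysis of data perturbations through the set-valued Kullback-Leibler projection is proposed in \cite[Sec.~4]{OS} and left open.

We prove three results.
(1) For any dominated identifiable model and any open set of prior-data pairs, the large sample range of the posterior is exactly an explicit set of Kullback-Leibler projections, and the modulus of robustness is its diameter (Theorem \ref{thm_main}). This decides robustness under Prokhorov perturbations of the data, for every class of pairs on which Bayes' rule is defined. No continuity, compactness, testing or prior mass condition is assumed, and the model may be misspecified.
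(2) In the setting of \cite[Thm.~4.1]{OS}, at a parameter which is not isolated for the divergence, a class of priors is robust if and only if its Kullback-Leibler support is uniform (Theorem \ref{thm_fixed}). Our theorem contains theirs, and shows that each single prior in their class is robust.
(3) Once gross errors in the data are allowed, the situation is reversed for large convex models: every prior is brittle at every parameter, and the posterior can be steered into any open set. For general convex models we give the exact condition for robustness (Theorem \ref{thm_convex}).

\section{Qualitative Robustness for Bayesian Inference}

We use the framework of \cite{OS}. Let $X$ and $\Theta$ be Borel subsets of Polish metric spaces, with both metrics written $d$, and let $\Theta$ have at least two points. On the set $\M(S)$ of Borel probability measures on a separable metric space $S$ we use
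\begin{align*}
d_{tv}(\mu,\mu')&:=\sup_B|\mu(B)-\mu'(B)|,\\
d_{Pr}(\mu,\mu')&:=\inf\{\epsilon>0:\mu(B)\le\mu'(B^\epsilon)+\epsilon\text{ for all Borel }B\},
\end{align*}
where $B^\epsilon$ is the open $\epsilon$-neighborhood of $B$. The Prokhorov metric $d_{Pr}\le d_{tv}$ is separable, metrizes weak convergence, and satisfies $d_{Pr}(\delta_s,\delta_{s'})=\min(1,d(s,s'))$. We write $d_{Pr^2}$ for the Prokhorov metric on the probability measures over $(\M(\Theta),d_{Pr})$, and $\mu f$ for $\int f\,d\mu$.

Throughout, the model $P:\Theta\to\M(X)$ is measurable, injective and dominated by a $\sigma$-finite measure $\nu$. We fix finite, jointly measurable densities $p_\theta(x)$, which exist by Doob's theorem \cite[Thm.~V.58]{DM}. Owhadi and Scovel also assume that
\begin{equation}\label{open}
P^{-1}:P(\Theta)\to\Theta\ \text{ is continuous for the weak topology.}
\end{equation}
We assume \eqref{open} only where we say so.

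For a prior $\pi\in\M(\Theta)$ and $x\in X^n$ put
\[
p^n_\theta(x):=\prod_{i=1}^np_\theta(x_i),\qquad m^n_\pi(x):=\int p^n_\theta(x)\,\pi(d\theta),\qquad \pi_x(d\theta):=\frac{p^n_\theta(x)}{m^n_\pi(x)}\,\pi(d\theta),
\]
with $\pi_x:=\pi$ if $m^n_\pi(x)$ is $0$ or $\infty$. When the data are i.i.d.\ with law $\mu$, we write $\pi_n$ for the random posterior after $n$ observations and $\pi_*\mu^n$ for its law. Call $(\pi,\mu)$ \emph{compatible} if $\mu^n\ll\int P_\theta^n\,\pi(d\theta)$ for all $n$. Bayes' rule then determines $\pi_n$ almost surely, whatever versions and conventions are chosen. Compatibility holds as soon as $\pi$ charges a set of $\theta$ with $\mu\ll P_\theta$.

The large sample discrepancy between two inferences is the pseudometric
\[
\Delta\bigl((\pi,\mu),(\pi',\mu')\bigr):=\limsup_{n\to\infty}d_{Pr^2}\bigl(\pi_*\mu^n,\pi'_*\mu'^n\bigr).
\]

\begin{defn}\label{def_qr}
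Fix metrics $d_{\M(\Theta)}$ and $d_{\M(X)}$ and an admissible set $\mathcal Z\subset(\M(\Theta)\times\M(X))^2$. The inference is \emph{qualitatively robust with respect to $\mathcal Z$} if for every $\epsilon>0$ there is a $\delta>0$ such that $\Delta<\epsilon$ at all $((\pi,\mu),(\pi',\mu'))\in\mathcal Z$ with $d_{\M(\Theta)}(\pi,\pi')<\delta$ and $d_{\M(X)}(\mu,\mu')<\delta$. It is robust \emph{on} a set $\mathcal C$ of pairs if this holds for $\mathcal Z=\mathcal C\times\{\text{compatible pairs}\}$, and robust \emph{at} $(\pi,\mu)$ if it is robust on $\{(\pi,\mu)\}$.
\end{defn}

This is the form used in the proofs of \cite{OS}. Their Definition 2.1 is formally stronger: it passes through the intermediate pair $(\pi',\mu)$ and compares $\pi_n$ with $\pi'_n$ in the Ky Fan metric $\alpha(Z,W):=\inf\{\epsilon:\mathbb P(d_{Pr}(Z,W)>\epsilon)\le\epsilon\}$. Our negative results thus hold for both definitions. So do the positive ones, because they all come from the Ky Fan bound of Lemma \ref{lem_diam}. The one proviso is that in Corollary \ref{cor_main} the intermediate pair must then be compatible too, which is automatic if the $P_\theta$ are mutually absolutely continuous.

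\section{Robert Berk's Carrier}

Let $K(\mu,Q)$ be the Kullback-Leibler divergence, equal to $\int\log\frac{d\mu}{dQ}\,d\mu$ if $\mu\ll Q$ and to $\infty$ otherwise. We abbreviate $K(\mu,\theta):=K(\mu,P_\theta)$ and $K(\theta,\tau):=K(P_\theta,P_\tau)$. A prior has \emph{Kullback-Leibler support at $\theta$} if it charges $K_\eta(\theta):=\{\tau:K(\theta,\tau)\le\eta\}$ for every $\eta>0$. The Donsker-Varadhan formula \cite[Lem.~1.4.3]{DE} states that
\begin{equation}\label{dv}
K(\mu,Q)=\sup_\varphi\,\{\mu\varphi-\log Qe^\varphi\},
\end{equation}
where $\varphi$ runs over the bounded continuous functions on the ambient Polish space of $X$. In particular $K(\mu,\cdot)$ is measurable. If $K(\mu,\theta)<\infty$, then for every $\tau$
\begin{equation}\label{diff}
K(\mu,\tau)-K(\mu,\theta)=\int\log\frac{p_\theta}{p_\tau}\,d\mu\ \in(-\infty,\infty].
\end{equation}

Berk \cite{Berk} showed that, under regularity conditions, the posterior is asymptotically confined to a carrier made of the parameters closest to $\mu$ in divergence. We attach such a carrier to a set of pairs.

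\begin{defn}
The \emph{rank} of $\theta$ for the pair $(\pi,\mu)$ is
\[
R(\theta;\pi,\mu):=\pi\{\tau\ne\theta:K(\mu,\tau)\le K(\mu,\theta)\}.
\]
The \emph{carrier} of a set $\cO\subset\M(\Theta)\times\M(X)$ is
\[
\A(\cO):=\{\theta:\ K(\mu,\theta)<\infty\text{ and }R(\theta;\pi,\mu)=0\text{ for some }(\pi,\mu)\in\cO\}.
\]
\end{defn}

If $B^{tv}_\delta(\pi)$ is the open total variation ball and $U\subset\M(X)$, then
\begin{equation}\label{ball}
\A\bigl(B^{tv}_\delta(\pi)\times U\bigr)=\{\theta:\ K(\mu',\theta)<\infty\text{ and }R(\theta;\pi,\mu')<\delta\text{ for some }\mu'\in U\}.
\end{equation}
Indeed, the rank is $1$-Lipschitz in the prior, and moving to $\theta$ the mass that it counts makes it zero. So the carrier of a ball is described by the unperturbed prior alone.

A parameter of rank zero need not attract the posterior, even if it is an atom of the prior, because infinitely many worse competitors may together outweigh it. The following proposition shows that an arbitrarily small further perturbation removes this effect.

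\begin{prop}\label{prop_steer}
Suppose that $K(\mu,\theta)<\infty$ and $R(\theta;\pi,\mu)<\delta$. Then there is a $\pi'\in B^{tv}_\delta(\pi)$ such that $(\pi',\mu)$ is compatible and $\pi'_n(\{\theta\})\to1$, $\mu^\infty$-a.s.
\end{prop}

\section{Main Results}

Our Main Theorem identifies the carrier with the asymptotic range of the posterior. It does not assume \eqref{open}.

\begin{thm}\label{thm_main}
Let $\cO\subset\M(\Theta)\times\M(X)$ be open for the product of $d_{tv}$ and $d_{Pr}$, and suppose it contains a compatible pair.
\begin{enumerate}
\item[(i)] For every $\theta\in\A(\cO)$ there is a compatible $(\pi,\mu)\in\cO$ such that $\pi_n(\{\theta\})\to1$, $\mu^\infty$-a.s.
\item[(ii)] For every compatible $(\pi,\mu)\in\cO$ there is a Borel set $A\subset\A(\cO)$ such that $\pi_n(A)\to1$, $\mu^\infty$-a.s.
\item[(iii)] With the supremum taken over compatible pairs in $\cO$,
\[
\sup\Delta\bigl((\pi,\mu),(\pi',\mu')\bigr)=\min\bigl(1,\diam\A(\cO)\bigr).
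\]
\end{enumerate}
\end{thm}

\begin{rmk}
By (i) and (ii), the optimal asymptotic bounds over $\cO$ on the posterior mean of a bounded measurable quantity of interest $\Phi$ are $\inf_{\A(\cO)}\Phi$ and $\sup_{\A(\cO)}\Phi$. The priors may range over a total variation, Hellinger or Prokhorov ball, or over a class defined by finitely many strict constraints on bounded generalized moments.
\end{rmk}

\begin{cor}\label{cor_main}
Let $d_{\M(X)}=d_{Pr}$, let $d_{\M(\Theta)}\le d_{tv}$ be any metric, and let $\A_\delta(\pi,\mu)$ be the carrier of the product of the open $\delta$-balls about $\pi$ and $\mu$. The inference is qualitatively robust on a nonempty set $\mathcal C$ of compatible pairs if and only if
\[
\lim_{\delta\to0}\ \sup_{(\pi,\mu)\in\mathcal C}\diam\A_\delta(\pi,\mu)=0 .
\]
Moreover, robustness at a compatible pair $(\pi,P_\theta)$ implies that $\pi_n\to\delta_\theta$ weakly, $P_\theta^\infty$-a.s.
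\end{cor}

Next we hold the data generating distribution fixed, as in \cite[Thm.~4.1]{OS}. For $\theta\in\Theta$, $\rho>0$ and an arbitrary nonempty class $\Pi\subset\M(\Theta)$ define
\[
\mathcal Z_\rho(\Pi,\theta):=\bigl\{((\pi,P_\theta),(\pi',P_\theta)):\ \pi\in\Pi,\ d_{tv}(\pi,\pi')<\rho\bigr\}.
\]

\begin{thm}\label{thm_fixed}
Assume \eqref{open}, let $d_{\M(\Theta)}=d_{tv}$, and consider the statements
\begin{enumerate}
\item[(a)] $\inf_{\pi\in\Pi}\pi(K_\eta(\theta))>0$ for every $\eta>0$;
\item[(b)] the inference is qualitatively robust with respect to $\mathcal Z_\rho(\Pi,\theta)$;
\item[(c)] $\inf_{\pi\in\Pi}R(\tau;\pi,P_\theta)>0$ for every $\tau\ne\theta$.
\end{enumerate}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c), and the second implication does not need \eqref{open}. If $K_\eta(\theta)\neq\{\theta\}$ for every $\eta>0$, the three statements are equivalent.
\end{thm}

The class of all priors with Kullback-Leibler support at $\theta$ contains $t\delta_\theta+(1-t)\delta_\tau$ for $0<t<1$, and for this prior $\tau$ has rank $t$. So (c) fails and we recover \cite[Thm.~4.1]{OS}, without \eqref{open}. At the other extreme, if $\theta$ is not isolated in the above sense, a single prior is robust exactly when it has Kullback-Leibler support at $\theta$. The implication (a)$\Rightarrow$(b) is Schwartz' argument, and the point of the theorem is its converse.

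Between these two regimes lies that of gross errors, where the data generating distribution moves in total variation. Here we treat well specified convex models. Let $\bar P:=\int P_\zeta\,\pi(d\zeta)$ be the prior predictive distribution, with density $\bar p:=m^1_\pi$. If $\pi(G)>0$, define the geometric mean
\[
g_G(x):=\exp\Bigl(\frac1{\pi(G)}\int_G\log p_\zeta(x)\,\pi(d\zeta)\Bigr).
\]
It is well defined where $\bar p<\infty$, hence $\nu$-a.e., and $\int g_G\,d\nu\le1$ by Jensen's inequality. Let $\mathcal L_\delta(\pi,\theta)$ be the set of $\xi\in\Theta$ such that $\pi'_n(\{\xi\})\to1$, $\mu'^\infty$-a.s., for some compatible pair $(\pi',\mu')\in B^{tv}_\delta(\pi)\times B^{tv}_\delta(P_\theta)$.

\begin{thm}\label{thm_convex}
Assume \eqref{open}, let $P(\Theta)$ be convex, and take both perturbation metrics to be $d_{tv}$. Let $\pi\in\M(\Theta)$ and $\theta\in\Theta$.
\begin{enumerate}
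\item[(i)] The inference is qualitatively robust at $(\pi,P_\theta)$ if and only if for every $\eta>0$ there are a Borel set $G\subset K_\eta(\theta)$ with $\pi(G)>0$ and a constant $C<\infty$ such that
\begin{equation}\label{geo}
p_\tau\le C g_G\quad\nu\text{-a.e.},\qquad\text{for every }\tau\in\Theta .
\end{equation}
\item[(ii)] If there is no $C<\infty$ such that $P_\tau\le C\bar P$ for all $\tau$, then $\mathcal L_\delta(\pi,\theta)$ is dense in $\Theta$ for every $\delta>0$. In particular, if no $\nu$-integrable function majorizes every $p_\tau$ a.e., this holds for every prior $\pi$ and every $\theta$.
\end{enumerate}
\end{thm}

The last assertion applies, with the weak topology on the parameter, to the model of all distributions on $\mathbb N$, to that of all densities on an interval, and to that of all normal location mixtures on $\R$.

\section{Mechanisms generating non-robustness}

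All of our negative results come from lowering a rank. The mechanism of \cite{OS} does so by removing prior mass. Theorem \ref{thm_fixed} shows that, at a fixed prior with Kullback-Leibler support, this cannot by itself promote a distant parameter.

A second mechanism is contamination. If $P_\xi$ gives a set $E$ far more mass than $\bar P$ does, then a small fraction of outliers in $E$ puts $\xi$ ahead of almost all of the prior. This can depend on fine features of the prior. For example, let $\Theta=\M([-1,1])$ and $p_F(x)=\int\gamma(x-u)F(du)$, where $\gamma$ is the standard normal density. The model is convex, and \eqref{open} holds by compactness. Let $\pi$ be a Dirichlet process whose base measure $\beta$ has full support. Then $\pi$ has full weak support \cite[Ch.~4]{GV}. Since $|\log(p_F/\gamma)(x)|\le|x|+\frac12$, the function $K(\theta,\cdot)$ is continuous, so $\pi$ has Kullback-Leibler support at every $\theta$. Nevertheless:
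\begin{quote}
\emph{If $\beta$ has atoms at both $-1$ and $1$, the inference is robust in the sense of Theorem \ref{thm_convex} at every $\theta$. Otherwise $\mathcal L_\delta(\pi,\theta)$ is dense for every $\theta$ and $\delta$.}
\end{quote}
In the first case $\pi$-almost every $F$ has atoms at $\pm1$. So for some $c>0$ the set $G$ of those $F\in K_\eta(\theta)$ for which both atoms are at least $c$ has positive mass. On $G$ we have $p_F(x)\ge ce^{-1/2}\sup_{|u|\le1}\gamma(x-u)$, which gives \eqref{geo}. If instead, say, $\beta(\{1\})=0$, then
\[
\frac{\bar p(x)}{\gamma(x-1)}=\frac1{\beta([-1,1])}\int e^{(1-u)(\frac{1+u}2-x)}\,\beta(du)\to0,\qquad x\to\infty,
\]
and Theorem \ref{thm_convex}(ii) applies.

The third mechanism is overfitting. A parameter can gain posterior mass by fitting the sample while fitting $\mu$ poorly. But the empirical measure is a small weak perturbation of $\mu$, an observation on which Hampel's theory \cite{Hampel} rests. We show that such a parameter is a true projection for a smoothed version of the sample. This is why weak openness can replace the usual entropy conditions in Theorem \ref{thm_main}(ii). It cannot simply be dropped: for $\delta\le\pi(K_\eta(\theta))$ the carrier of $B^{tv}_\delta(\pi)\times\{P_\theta\}$ lies in $K_\eta(\theta)$, whereas \cite{BSW} gives a prior with Kullback-Leibler support whose posterior is not Hellinger consistent.

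\subsection{Robustness under misspecification}

In regular models the carrier is easy to compute. Suppose that $\Theta$ is compact, that $\log p_\theta(x)$ is bounded and jointly continuous, and that $K(\mu,\cdot)$ is finite. Let $d_{\M(\Theta)}$ be $d_{tv}$ or $d_{Pr}$, and put
\[
T:=\Bigl\{\theta:\ K(\mu,\theta)\le\min_{\tau\in\supp\pi}K(\mu,\tau)\Bigr\}.
\]
Then $\diam\A_\delta(\pi,\mu)\to\diam T$ as $\delta\to0$. To see this, let $\theta\in T$ and $\mu'=(1-t)\mu+tP_\theta$ with $t>0$ small. By \eqref{diff}, $K(\mu',\tau)-K(\mu',\theta)\ge tK(\theta,\tau)>0$ for $\tau\in\supp\pi\setminus\{\theta\}$. Hence $T\subset\A_\delta(\pi,\mu)$ for every $\delta$. Conversely, let $\theta_j\to\theta$, where $\theta_j$ has finite divergence and rank zero for $(\pi_j,\mu_j)\to(\pi,\mu)$. Each $\tau\in\supp\pi$ is a limit of points $\tau_j\in\supp\pi_j$, and $\mu_j\log p_{\theta_j}\ge\mu_j\log p_{\tau_j}$. Passing to the limit gives $\theta\in T$, and compactness finishes the argument.

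By Corollary \ref{cor_main}, the inference is therefore robust at $(\pi,\mu)$ if and only if $K(\mu,\cdot)$ has a unique minimizer over $\Theta$ and this minimizer lies in $\supp\pi$. So misspecification alone does not destroy robustness. The instability under model extension suggested in \cite[Sec.~5.1]{OS} is the case of a minimizer outside the support.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop_steer}}

We combine \eqref{dv} with the Lindel\"of property, in the spirit of a covering argument used for sequential tests by Ram and Ramdas \cite{RR}. Put $\kappa:=K(\mu,\theta)$. By \eqref{dv}, the set $\{Q:K(\mu,Q)>\kappa\}$ is the union of the weakly open sets
\[
H(\varphi,r):=\{Q\in\M(X):\ \mu\varphi-\log Qe^\varphi>r\},\qquad r>\kappa .
\]
Since $\M(X)$ is a separable metric space, countably many of them have the same union. The preimage of this union under $P$ omits $\theta$, and together with $\theta$ it has prior mass $1-R(\theta;\pi,\mu)>1-\delta$. So there is a finite union $S$ of sets $P^{-1}H(\varphi_i,r_i)$ with $\pi(S\cup\{\theta\})>1-\delta$. For $0<t<1$ define
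\[
\pi':=(1-t)\,\pi|_S+\bigl(1-(1-t)\pi(S)\bigr)\delta_\theta .
\]
Then $d_{tv}(\pi,\pi')\le1-\pi(S\cup\{\theta\})+t$, which is less than $\delta$ for small $t$. The pair $(\pi',\mu)$ is compatible because $\pi'(\{\theta\})>0$ and $\mu\ll P_\theta$.

Now use Lemma \ref{lem_lik} for the prior $\pi'$, with $w=d\mu/d\nu$. Since $\mu(e^{\varphi_i}p_\tau/w)\le P_\tau e^{\varphi_i}$, part (ii) gives $\limsup\frac1n\log I_n(S)\le-\min_ir_i<-\kappa$ a.s. By the strong law, $\frac1n\log I_n(\{\theta\})\to-\kappa$ a.s. As $\pi'$ is carried by $S\cup\{\theta\}$, we conclude that $\pi'_n(\{\theta\})\to1$ a.s.

\subsection{Proof of Theorem \ref{thm_main}}

Assertion (i) follows from Proposition \ref{prop_steer} and the openness of $\cO$. In (iii), the upper bound follows from (ii) and Lemma \ref{lem_diam}. For the lower bound, take $\theta,\tau\in\A(\cO)$. The laws of the posteriors given by (i) converge to $\delta_{\delta_\theta}$ and $\delta_{\delta_\tau}$, which are at distance $\min(1,d(\theta,\tau))$.

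It remains to prove (ii). Choose $\delta>0$ such that $B^{tv}_\delta(\pi)\times U\subset\cO$, where $U:=\{\mu':d_{Pr}(\mu',\mu)<\delta\}$. For $x\in X^n$ let $\hat\mu_x$ be the empirical measure, and define the sample rank
\[
\hat R(\theta,x):=\pi\{\tau\ne\theta:\ p^n_\tau(x)\ge p^n_\theta(x)\}.
\]
By Fubini's theorem $\hat R$ is jointly measurable, and the set
\[
A:=\bigcup_{n\ge1}\Bigl\{\theta:\ P^n_\theta\bigl\{x\in X^n:\ \hat\mu_x\in U,\ \hat R(\theta,x)<\delta\bigr\}>0\Bigr\}
\]
is Borel.

\medskip\noindent\emph{Step 1: $A\subset\A(\cO)$.}
Fix $\theta\in A$ and a corresponding $n$. For $y\in X$ with $p_\theta(y)>0$ put $f_y(\tau):=p_\tau(y)/p_\theta(y)$. Since $\iint f_y(\tau)\,\pi(d\tau)P_\theta(dy)\le1$, we have $f_y\in L^1(\pi)$ for all $y$ in a Borel set $X_0$ with $P_\theta(X_0)=1$. The space $L^1(\pi)$ is separable, and $y\mapsto\|f_y-f\|_{L^1(\pi)}$ is measurable for each $f$. So $y\mapsto(y,f_y)$ is a Borel map from $X_0$ to the separable metric space $X\times L^1(\pi)$. The image of $P_\theta$ under this map gives full mass to its support. We can therefore pick $x\in X_0^n$ such that $\hat\mu_x\in U$, $\hat R(\theta,x)<\delta$, and each $(x_i,f_{x_i})$ lies in that support. The sets
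\[
E_{ij}:=\{y\in X_0:\ d(y,x_i)<2^{-j},\ \|f_y-f_{x_i}\|_{L^1(\pi)}<2^{-j}\}
\]
then have positive $P_\theta$-measure. Define
\[
\mu_j:=\frac1n\sum_{i=1}^nP_\theta(\,\cdot\mid E_{ij}),\qquad f_{ij}(\tau):=\int f_y(\tau)\,P_\theta(dy\mid E_{ij}).
\]
We have $d_{Pr}(\mu_j,\hat\mu_x)\le2^{-j}$, so $\mu_j\in U$ for large $j$. The density $d\mu_j/dP_\theta$ is bounded, so $K(\mu_j,\theta)<\infty$. By \eqref{diff} and Jensen's inequality,
\[
K(\mu_j,\theta)-K(\mu_j,\tau)=\int\log f_y(\tau)\,\mu_j(dy)\le\frac1n\log\prod_{i=1}^nf_{ij}(\tau).
\]
Hence $R(\theta;\pi,\mu_j)\le\pi\{\tau\ne\theta:\prod_if_{ij}(\tau)\ge1\}$. Moreover $\|f_{ij}-f_{x_i}\|_{L^1(\pi)}\le2^{-j}$, so $f_{ij}\to f_{x_i}$ $\pi$-a.e. The reverse Fatou lemma now gives
\[
\limsup_{j\to\infty}R(\theta;\pi,\mu_j)\le\pi\Bigl\{\tau\ne\theta:\ \prod_{i=1}^nf_{x_i}(\tau)\ge1\Bigr\}=\hat R(\theta,x)<\delta .
\]
By \eqref{ball}, $\theta\in\A(\cO)$.

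\medskip\noindent\emph{Step 2: $\pi_n(A)\to1$.}
The idea is to extend the sample by fictitious observations drawn from $P_\theta$. If $\theta\notin A$, it is outranked even with this help, so it must be far behind without it.

Let $k:=\lfloor\delta n/2\rfloor$, with $n$ so large that $k\ge1$, and let $V_n:=\{x\in X^n:d_{Pr}(\hat\mu_x,\mu)<\delta/2\}$. For $x\in V_n$ and any $y\in X^k$ we have $d_{tv}(\hat\mu_{(x,y)},\hat\mu_x)\le k/(n+k)\le\delta/2$, and so $\hat\mu_{(x,y)}\in U$. Fix $\theta\notin A$. For $P^n_\theta$-a.e.\ $x\in V_n$ and $P^k_\theta$-a.e.\ $y$, the definition of $A$ and Markov's inequality give
\[
\delta\le\hat R(\theta,(x,y))\le\int_{\tau\ne\theta}\Bigl(\frac{p^n_\tau(x)}{p^n_\theta(x)}\Bigr)^{1/2}\Bigl(\frac{p^k_\tau(y)}{p^k_\theta(y)}\Bigr)^{1/2}\pi(d\tau).
\]
Integration over $y$ with respect to $P_\theta^k$ replaces the last factor by $a(\theta,\tau)^k$, where $a(\theta,\tau):=\int\sqrt{p_\theta p_\tau}\,d\nu$. The Cauchy-Schwarz inequality then yields
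\begin{equation}\label{key}
\delta^2\,p^n_\theta(x)\le m^n_\pi(x)\int_{\tau\ne\theta}a(\theta,\tau)^{2k}\,\pi(d\tau).
\end{equation}
This is trivial where $p^n_\theta(x)=0$, so it holds for $\nu^n$-a.e.\ $x\in V_n$. By Fubini's theorem, for $\nu^n$-a.e.\ $x\in V_n$ it holds for $\pi$-a.e.\ $\theta\notin A$. Integrating \eqref{key} over these $\theta$, we obtain
\begin{equation}\label{finite}
\pi_x(\Theta\setminus A)\le\frac1{\delta^2}\iint_{\tau\ne\theta}a(\theta,\tau)^{2k}\,\pi(d\tau)\,\pi(d\theta)
\end{equation}
for $\nu^n$-a.e.\ $x\in V_n$ with $0<m^n_\pi(x)<\infty$. By compatibility, this covers $\mu^n$-a.e.\ $x\in V_n$.

Empirical measures converge weakly a.s.\ \cite[Thm.~11.4.1]{Dudley}, so the sample eventually lies in $V_n$. Since $P$ is injective, $a(\theta,\tau)<1$ for $\tau\ne\theta$, and the right side of \eqref{finite} tends to $0$ by dominated convergence. This proves (ii).

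\subsection{Proof of Corollary \ref{cor_main}}

The product of the two $\delta$-balls is open in the sense of Theorem \ref{thm_main}. By (iii) and the triangle inequality, the supremum of $\Delta((\pi,\mu),\cdot)$ over its compatible pairs lies between $D/2$ and $D$, where $D:=\min(1,\diam\A_\delta(\pi,\mu))$. This proves the criterion. By injectivity $R(\theta;\pi,P_\theta)=0$, so $\theta\in\A_\delta(\pi,P_\theta)$ for all $\delta$. If the diameters of these sets tend to zero, then (ii), applied with $\delta=1/j$ for each $j$, gives consistency.

\subsection{Proof of Theorem \ref{thm_fixed}}

Assume (a) and let $\epsilon>0$. Take $c$, $\varphi_i$ and $S_i$ from Lemma \ref{lem_cover}, and put $\delta:=\inf_{\pi\in\Pi}\pi(K_{c/2}(\theta))$. If $\pi\in\Pi$ and $d_{tv}(\pi,\pi')<\delta$, then $\pi'(K_{c/2}(\theta))>0$. Lemma \ref{lem_lik} for the prior $\pi'$, with $\mu=P_\theta$ and $w=p_\theta$, gives a.s.
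\[
\liminf\tfrac1n\log I_n(\Theta)\ge-c/2,\qquad\limsup\tfrac1n\log I_n(S_i)\le-c .
\]
So $\pi'_n(B_\epsilon(\theta))\to1$ a.s., and this includes the case $\pi'=\pi$. Lemma \ref{lem_diam} gives $\Delta\le2\epsilon$, which proves (b).

Suppose that (c) fails at $\tau\neq\theta$. Given $0<\delta\le\rho$, choose $\pi\in\Pi$ with $R(\tau;\pi,P_\theta)<\delta$. There is a prior in $B^{tv}_\delta(\pi)$ whose posterior tends to $\delta_\tau$, $P_\theta^\infty$-a.s. If $K(\theta,\tau)<\infty$, this is Proposition \ref{prop_steer}. If $K(\theta,\tau)=\infty$, then $R(\tau;\pi,P_\theta)=d_{tv}(\pi,\delta_\tau)$ and the prior $\delta_\tau$ will do. Since $R(\theta;\pi,P_\theta)=0$, the proposition also gives a prior in $B^{tv}_\delta(\pi)$ whose posterior tends to $\delta_\theta$. One of the two resulting pairs is at $\Delta$-distance at least $\frac12\min(1,d(\theta,\tau))$ from $(\pi,P_\theta)$. This bound does not depend on $\delta$, so (b) fails.

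Finally, if $\tau\in K_\eta(\theta)\setminus\{\theta\}$, then $R(\tau;\pi,P_\theta)\le\pi(K_\eta(\theta))$. So (c) implies (a) when such a $\tau$ exists for each $\eta$.

\subsection{Proof of Theorem \ref{thm_convex}}

Write $\mathcal L_\delta:=\mathcal L_\delta(\pi,\theta)$. By Proposition \ref{prop_steer},
\begin{equation}\label{inL}
d_{tv}(\mu',P_\theta)<\delta,\quad K(\mu',\xi)<\infty,\quad R(\xi;\pi,\mu')<\delta\quad\Longrightarrow\quad\xi\in\mathcal L_\delta .
\end{equation}
In particular $\theta\in\mathcal L_\delta$. So, by the triangle inequality for $\Delta$, robustness at $(\pi,P_\theta)$ implies
\begin{equation}\label{shrink}
\sup\{d(\xi,\theta):\xi\in\mathcal L_\delta\}\to0,\qquad\delta\to0 .
\end{equation}
We apply \eqref{inL} to contaminations $\mu'=(1-t)P_\theta+tH$ in which $P_\theta$ and $H$ have bounded densities with respect to $P_\xi$. For these $K(\mu',\xi)<\infty$, and \eqref{diff} gives
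\begin{equation}\label{split}
K(\mu',\zeta)-K(\mu',\xi)=(1-t)\bigl(K(\theta,\zeta)-K(\theta,\xi)\bigr)+t\int\log\frac{p_\xi}{p_\zeta}\,dH .
\end{equation}

\medskip\noindent\emph{Proof of (ii).}
Fix $\sigma\in\Theta$, $\epsilon>0$ and $0<t<\min(\delta,1)$. By convexity and \eqref{open} there is an $s\in(0,\frac12)$ such that, for every $\tau$, the parameter $\xi$ defined by
\[
P_\xi=(1-2s)P_\sigma+sP_\theta+sP_\tau
\]
satisfies $d(\xi,\sigma)<\epsilon$. Note that $K(\theta,\xi)\le\log(1/s)$. By hypothesis we can choose $\tau$ and a Borel set $E$ with $\bar P(E)<\delta s^{1+1/t}P_\tau(E)$. Take $H:=P_\xi(\,\cdot\mid E)$. By \eqref{split} and Jensen's inequality,
\[
K(\mu',\zeta)-K(\mu',\xi)\ge\log s+t\log\frac{P_\xi(E)}{P_\zeta(E)} .
\]
So every $\zeta$ counted in $R(\xi;\pi,\mu')$ satisfies $P_\zeta(E)\ge s^{1/t}P_\xi(E)\ge s^{1+1/t}P_\tau(E)$. Markov's inequality gives $R(\xi;\pi,\mu')<\delta$, and $\xi\in\mathcal L_\delta$ by \eqref{inL}.

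\medskip\noindent\emph{Necessity in (i).}
Assume robustness. By \eqref{shrink}, $\mathcal L_\delta$ is not dense for small $\delta$. So (ii) provides a $C_0\ge1$ with $p_\tau\le C_0\bar p$ a.e., for every $\tau$.

The measure $\bar P$ need not lie in the model, so we approximate it. If $\zeta_1,\zeta_2,\dots$ are i.i.d.\ with law $\pi$, the strong law and Fubini's theorem show that, almost surely, $\frac1j\sum_{i\le j}p_{\zeta_i}\to\bar p$ $\nu$-a.e. By convexity there are thus $\tau_j\in\Theta$ with $p_{\tau_j}\to\bar p$ a.e. The sets
\[
X_J:=\{x:\ 0<\bar p(x)<\infty,\ p_{\tau_j}(x)\ge\bar p(x)/2\text{ for all }j\ge J\}
\]
increase, and $\bar P(X_J)\to1$. Let $\mathcal H$ be the convex set of probability measures which are carried by some $X_J$ and have a bounded density with respect to $\bar P$. For $H\in\mathcal H$ put
\[
f_H(\zeta):=\int\log\frac{C_0\bar p}{p_\zeta}\,dH\in[0,\infty].
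\]

Fix $\eta>0$. By convexity there is a $\sigma\ne\theta$ with $P_\sigma\ge e^{-\eta}P_\theta$. By \eqref{open} there is an $s\in(0,1-e^{-\eta})$ such that every $\xi$ of the form $P_\xi=(1-s)P_\sigma+sP_\tau$ satisfies $d(\xi,\theta)\ge d(\sigma,\theta)/2$. All these $\xi$ satisfy $P_\xi\ge e^{-2\eta}P_\theta$, so $K(\theta,\xi)\le2\eta$. By \eqref{shrink} there is a $\delta>0$ such that none of them lies in $\mathcal L_\delta$. Choose $0<t<\min(\delta,\frac12)$ with $t\log(2C_0/s)\le\eta$.

Given $H\in\mathcal H$ carried by $X_J$, take $\tau=\tau_J$. Then $p_\xi\ge s\bar p/2$ a.e.\ on $X_J$, so $H$ has a bounded density with respect to $P_\xi$, and \eqref{split} gives
\[
K(\mu',\zeta)-K(\mu',\xi)\ge\tfrac12K(\theta,\zeta)+tf_H(\zeta)-3\eta .
\]
Since $\xi\notin\mathcal L_\delta$, \eqref{inL} forces $R(\xi;\pi,\mu')\ge\delta$. Therefore
\[
\pi\{\zeta\in K_{6\eta}(\theta):\ f_H(\zeta)\le3\eta/t\}\ge\delta\qquad\text{for every }H\in\mathcal H .
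\]
Lemma \ref{lem_minimax}, with $\Omega=K_{6\eta}(\theta)$, gives a set $G\subset K_{6\eta}(\theta)$ with $\pi(G)>0$ and an $M<\infty$ such that $\int_Gf_H\,d\pi\le M\pi(G)$ for all $H\in\mathcal H$. By Tonelli's theorem this reads
\[
\int\log\frac{C_0\bar p}{g_G}\,dH\le M,\qquad H\in\mathcal H .
\]
Taking for $H$ the conditional distributions of $\bar P$ on subsets of the $X_J$, we get $C_0\bar p\le e^Mg_G$ $\bar P$-a.e. The same inequality is trivial where $\bar p=0$. This gives \eqref{geo}, and $\eta$ was arbitrary.

\medskip\noindent\emph{Sufficiency in (i).}
Let $\epsilon>0$, and take $c$, $\varphi_i$ and $S_i$ from Lemma \ref{lem_cover}. Put $\eta:=c/5$, take $G$ and $C$ as in \eqref{geo}, and let $w:=Cg_G$. Every $P_\tau$ is carried by $W:=\{0<w<\infty\}$, and hence so is every $\mu'$ occurring in a compatible pair. We may thus work on $W$. There $h_\zeta:=\log(w/p_\zeta)\ge0$ a.e., and $b:=P_\theta h_\theta\le\log C$ by Jensen's inequality. Also
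\begin{equation}\label{hid}
P_\theta h_\zeta=b+K(\theta,\zeta),\qquad\int_Gh_\zeta(x)\,\pi(d\zeta)=\pi(G)\log C .
\end{equation}
Choose $N$ with $P_\theta\min(h_\theta,N)\ge b-\eta$. Put $\psi_i:=\varphi_i+\min(h_\theta^+,N)$, and choose $L$ with $0\le\psi_i\le L$ for all $i$. Finally choose $\delta>0$ with
\[
\delta(L+e^L)\le\eta,\qquad2\delta\log C\le\eta,\qquad2\delta\le\pi(G).
\]
Let $(\pi',\mu')\in B^{tv}_\delta(\pi)\times B^{tv}_\delta(P_\theta)$ be compatible. We apply Lemma \ref{lem_lik} to $\pi'$, $\mu'$ and $w$.

For the numerator of the posterior, we use $p_\tau/w\le1$ and $e^{\psi_i}\le e^{\varphi_i}w/p_\theta$ to obtain
\[
\mu'(e^{\psi_i}p_\tau/w)\le P_\tau e^{\varphi_i}+\delta e^L,\qquad\mu'\psi_i\ge P_\theta\varphi_i+b-\eta-\delta L .
\]
Since $P_\tau e^{\varphi_i}\ge1$, it follows that for $\tau\in S_i$
\[
\log\mu'(e^{\psi_i}p_\tau/w)\le P_\theta\varphi_i-5\eta+\delta e^L\le\mu'\psi_i-(b+3\eta).
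\]
Hence $\limsup\frac1n\log I_n(S_i)\le-(b+3\eta)$ a.s.

For the denominator, we have $\mu'\le P_\theta+H$, where $H:=(\mu'-P_\theta)^+$ has mass less than $\delta$. By \eqref{hid}, $\int_G(Hh_\zeta)\,\pi(d\zeta)\le\pi(G)\delta\log C\le\pi(G)\eta/2$. So the set $G':=\{\zeta\in G:Hh_\zeta\le\eta\}$ satisfies $\pi(G')\ge\pi(G)/2\ge\delta$, and therefore $\pi'(G')>0$. On $G'$ we have $\mu'h_\zeta\le b+2\eta$, again by \eqref{hid}. Hence $\liminf\frac1n\log I_n(\Theta)\ge-(b+2\eta)$ a.s.

It follows that $\pi'_n(B_\epsilon(\theta))\to1$, $\mu'^\infty$-a.s. This applies in particular to $(\pi,P_\theta)$, which is compatible because $\pi(G)>0$. Lemma \ref{lem_diam} gives $\Delta\le2\epsilon$, and the proof is complete.

\section{Appendix}

\subsection{Bounds on integrated likelihoods}

The first two lemmas are forms of the classical estimates of Schwartz \cite{Schwartz}; see also \cite[Ch.~6]{GV}.

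\begin{lem}\label{lem_lik}
Let $x_1,x_2,\dots$ be i.i.d.\ with law $\mu\ll\nu$, let $0<w<\infty$ $\mu$-a.e., and for a prior $\pi$ and a Borel set $S\subset\Theta$ put
\[
I_n(S):=\int_S\prod_{i=1}^n\frac{p_\tau(x_i)}{w(x_i)}\,\pi(d\tau),
\]
so that, a.s., $\pi_n(S)=I_n(S)/I_n(\Theta)$ whenever $I_n(\Theta)>0$. Let $r\in\R$.
\begin{enumerate}
\item[(i)] If, for a set of $\tau$ of positive prior mass, $\log(w/p_\tau)$ is $\mu$-integrable with integral at most $r$, then $\liminf\frac1n\log I_n(\Theta)\ge-r$ a.s.
\item[(ii)] If $\varphi$ is bounded and measurable and $\log\mu(e^\varphi p_\tau/w)\le\mu\varphi-r$ for all $\tau\in S$, then $\limsup\frac1n\log I_n(S)\le-r$ a.s.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $r'>r$. By the strong law and Fubini's theorem, almost surely $e^{nr'}\prod_{i\le n}(p_\tau/w)(x_i)\to\infty$ for $\pi$-a.e.\ $\tau$ in the given set. Fatou's lemma gives $e^{nr'}I_n(\Theta)\to\infty$.

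(ii) The variable $J_n:=I_n(S)\exp\sum_{i\le n}\varphi(x_i)$ has expectation at most $e^{n(\mu\varphi-r)}$. By Markov's inequality and the Borel-Cantelli lemma, a.s.\ $J_n\le n^2e^{n(\mu\varphi-r)}$ for large $n$. Now apply the strong law to $\varphi$.
\end{proof}

\begin{lem}\label{lem_cover}
Assume \eqref{open}. For $\theta\in\Theta$ and $\epsilon>0$ there are $c>0$ and finitely many bounded measurable $\varphi_i\ge0$ such that the sets $S_i:=\{\tau:\log P_\tau e^{\varphi_i}\le P_\theta\varphi_i-c\}$ cover the complement of the open ball $B_\epsilon(\theta)$.
\end{lem}
\begin{proof}
By \eqref{open} there are $s>0$ and finitely many continuous $f_i:X\to[0,1]$ such that each $\tau\notin B_\epsilon(\theta)$ has $|P_\tau f_i-P_\theta f_i|\ge s$ for some $i$. After adding the functions $1-f_i$ to the list, each such $\tau$ has $P_\tau f_i\le P_\theta f_i-s$ for some $i$. For $\varphi_i:=4sf_i$, Hoeffding's lemma gives $\log P_\tau e^{\varphi_i}\le P_\tau\varphi_i+2s^2\le P_\theta\varphi_i-2s^2$.
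\end{proof}

\subsection{A Prokhorov estimate and a minimax lemma}

\begin{lem}\label{lem_diam}
Let $A'$ and $A''$ be Borel subsets of $A\subset\Theta$. Suppose that $\pi_n(A')\to1$ $\mu^\infty$-a.s.\ and $\pi'_n(A'')\to1$ $\mu'^\infty$-a.s. Then, for any coupling of the two data sequences,
\[
\Delta\bigl((\pi,\mu),(\pi',\mu')\bigr)\le\limsup_{n\to\infty}\alpha(\pi_n,\pi'_n)\le\min(1,\diam A).
\]
\end{lem}
\begin{proof}
The first inequality holds because the Ky Fan distance of two random variables bounds the Prokhorov distance of their laws \cite[Thm.~11.3.5]{Dudley}. Let $s>\diam A$. Almost surely, $\pi_n(A')$ and $\pi'_n(A'')$ eventually exceed $1-s$. If a Borel set $B$ misses $A'$, then $\pi_n(B)\le s$. If it meets $A'$, then $B^s\supset A''$ and $\pi'_n(B^s)+s\ge1$. So eventually $d_{Pr}(\pi_n,\pi'_n)\le s$, and $\limsup\alpha(\pi_n,\pi'_n)\le s$. Finally, $\alpha\le1$ always.
\end{proof}

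The last lemma is of a type familiar from Nikishin-Maurey factorization \cite{Maurey} and from the theory of convex sets in $L^0$ \cite{BS}.

\begin{lem}\label{lem_minimax}
Let $\pi\in\M(\Theta)$, let $\Omega\subset\Theta$ be Borel, and let $\mathcal F$ be a nonempty convex family of measurable functions $\Omega\to[0,\infty]$. Suppose that, for some $\delta>0$ and $M<\infty$, we have $\pi\{f\le M\}\ge\delta$ for all $f\in\mathcal F$. Then there is a Borel set $G\subset\Omega$ with $\pi(G)>0$ and $\sup_{f\in\mathcal F}\int_Gf\,d\pi<\infty$.
\end{lem}
\begin{proof}
The set $\mathcal U:=\{u:0\le u\le1,\ \int_\Omega u\,d\pi\ge\delta\}$ is convex and weakly compact in $L^2(\Omega,\pi)$. Given $f_1,\dots,f_m\in\mathcal F$ and $N<\infty$, the vectors $(\int u\min(f_i,N)\,d\pi)_{i\le m}$, $u\in\mathcal U$, form a compact convex subset of $\R^m$. If this set missed $(-\infty,M]^m$, separation would give a probability vector $\lambda$ with $\sum_i\lambda_i\int u\min(f_i,N)\,d\pi>M$ for all $u\in\mathcal U$. This is false when $u$ is the indicator of $\{\sum_i\lambda_if_i\le M\}$.

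So the weakly closed sets $\{u\in\mathcal U:\int u\min(f,N)\,d\pi\le M\}$, indexed by $f$ and $N$, have the finite intersection property and hence a common point $u$. By monotone convergence $\int uf\,d\pi\le M$ for all $f\in\mathcal F$. Take $G:=\{u>\delta/2\}$.
\end{proof}

\end{document}
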